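\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{enumerate}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{alg}{\textbf{Algorithm}}

\begin{document}

\title{A Short Stability Proof for Distributed Model Predictive Control
with a One-Time Switch of Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Liu and Ozguner on
non-iterative distributed model predictive control with switched cost
functions. The setting is theirs: linear subsystems on a fixed undirected
graph, quadratic costs, decoupled polyhedral constraints, and the usual
terminal conditions. The cost switches at most once, from coupled to
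decoupled. Euler's quadrilateral identity shows that simultaneous local
optimization cannot increase the total cost, provided each edge is counted
once. Stability and convergence then follow from a telescoping sum, with no
estimate of the mismatch between presumed and optimized trajectories. For the
box form of the compatibility constraint, the quadratic program structure and
the piecewise affine control law are also derived directly. An exact example
shows that convergence can fail if the controller is allowed to switch back.
\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicle} platoons and robot formations consist of units that
move independently but share an objective. In non-iterative distributed model
predictive control (DMPC) with parallel communication, all units optimize at
the same time, once per sampling period. Each unit therefore plans against
trajectories that its neighbors are about to revise. A stability proof must
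account for these revisions.

The established remedy is to restrain them. Dunbar and Murray \cite{dunbar06}
introduced compatibility constraints, which keep a new trajectory close to the
presumed one. Other schemes penalize the deviation \cite{dunbar12,zheng17} or
average the local solutions \cite{stewart10}. Liu and Ozguner \cite{liu16}
combine a compatibility constraint with a switch to decoupled control near the
origin. Their Theorem~1 asserts (i) Lyapunov stability and convergence from
every feasible initial state, and (ii) a quadratic program structure with a
piecewise affine optimizer. Their proof of (i) bounds the effect of the
revisions through a tuned compatibility radius. It then shows that the presumed
trajectories and the inputs tend to zero, passes to a level set of the cost,
and invokes the stability of decoupled MPC. We are not aware of another proof
of that theorem.

This note replaces these steps by one descent inequality, valid both before and
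after the switch. The observation is that a unit which minimizes a quadratic
cost over a convex set gains at least the squared length of its own revision.
On an undirected graph, these gains pay for the effect of all revisions on the
neighbors. Hence the size of the compatibility bound plays no role, and the
bound may even be omitted.

The algebra behind this observation is classical. It is the inequality
$L\preceq 2D$ between a graph Laplacian and its diagonal. Tuck, Hallac, and Boyd
\cite{tuck18} use it to design a parallel method for static problems, and
Deori, Margellos, and Prandini \cite{deori16} prove convergence of a related
regularized Jacobi iteration. Our total cost is an exact potential in the sense
of \cite{monderer96}; a potential of this kind is used in \cite{ampeliotis20}
for updates by non-adjacent agents. The shift argument is the standard one of
MPC \cite{mayne00}, and the active-set argument for (ii) goes back to
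\cite{robinson81,bemporad02}. What this note adds is that the local costs of
\cite{liu16}, unmodified, already give descent under simultaneous updates. All
of these ingredients are proved below. The only outside facts used are the
Karush--Kuhn--Tucker (KKT) conditions and the fact that projections of
polyhedra are polyhedra.

Two points in the statement of \cite{liu16} need care, and we treat both as the
proof given there does. First, the switch is permanent. The printed algorithm
could also be read as allowing a return to the coupled cost, but under that
reading the convergence claim is false. Second, part (ii) concerns the box form
of the compatibility constraint, since a Euclidean ball in dimension two or
more is not a polyhedron. Part (i) is proved for both forms.

Section~II fixes the model and the costs. Section~III states the scheme and
proves the theorem. Section~IV gives the example on switching back, and
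Section~V concludes.

\subsection*{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum
norms, $\|x\|_Q^2=x^TQx$, and $\mathbb Z^+=\{0,1,\dots\}$. The overall state is
$\Psi_t=(x_t^1,\dots,x_t^M)$, and $\|\Psi_t\|_Q^2=\sum_i\|x_t^i\|_Q^2$. The
initialization time, called $0^-$ in \cite{liu16}, is $t=-1$ here. Thus the
initial state is $\Psi_{-1}$.

\section{Preliminaries}
\subsection{Decoupled Subsystems}
The error dynamics and the constraints of subsystem $i=1,\dots,M$ are
\begin{equation}
x^i_{t+1}=Ax^i_t+Bu^i_t,\qquad x_t^i\in\mathcal X^i\subset\mathbb R^n,\quad
u_t^i\in\mathcal U^i\subset\mathbb R^m .
\end{equation}
The subsystems are the vertices of a fixed undirected graph without loops. Its
edge set is $\mathcal E$, and $\mathcal N^i$ is the set of neighbors of $i$.
Each subsystem also has a terminal set $\mathcal X_f^i$ and a set
$\bar{\mathcal X}_0^i$ that confines its state after the switch. We put
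$\mathcal X_f=\prod_i\mathcal X_f^i$.

\subsection{Plans and Costs}
Fix a horizon $N\ge1$. A \emph{plan} is a sequence
$z=(x_0,\dots,x_N;u_0,\dots,u_{N-1})$ with $x_{k+1}=Ax_k+Bu_k$. Plans form a
finite-dimensional vector space, on which we define two quadratic forms:
\begin{align}
|z|^2&=\sum_{k=0}^{N-1}\bigl(\|x_k\|_Q^2+\|u_k\|_R^2\bigr)+\|x_N\|_P^2,\\
|z|_e^2&=\sum_{k=0}^{N-1}\|x_k\|_{Q_e}^2+\|x_N\|_{P_e}^2 .
\end{align}
Let $\mathcal Z^i(x)$ be the set of plans with $x_0=x$, all
$x_k\in\mathcal X^i$, all $u_k\in\mathcal U^i$, and $x_N\in\mathcal X_f^i$.
Define $\bar{\mathcal Z}^i(x)$ in the same way, with $\bar{\mathcal X}_0^i$ in
place of $\mathcal X^i$. The set of feasible initial states is
$\mathcal X_0^i=\{x:\mathcal Z^i(x)\neq\emptyset\}$.

Given a terminal gain $K$, let $A_K=A+BK$. The \emph{shift} is the linear map
\begin{equation}
Sz=(x_1,\dots,x_N,A_Kx_N;\ u_1,\dots,u_{N-1},Kx_N).
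\end{equation}
For a tuple of plans $\bm z=(z^1,\dots,z^M)$, put $S\bm z=(Sz^1,\dots,Sz^M)$.
The \emph{total cost} is
\begin{equation}
V_\sigma(\bm z)=\sum_{i=1}^M|z^i|^2+\sigma\sum_{\{i,j\}\in\mathcal E}|z^i-z^j|_e^2,
\end{equation}
with $\sigma=1$ before the switch and $\sigma=0$ after it. Each edge appears
once.

\section{Main Results}
\subsection{The Switched Scheme}
The standing hypotheses of \cite{liu16} imply the following.

\begin{assumption}\label{as}
For every $i$:
\begin{enumerate}[(a)]
\item $\mathcal X_f^i\subseteq\bar{\mathcal X}_0^i\subseteq\mathcal X^i$ and
$\mathcal U^i$ are compact convex polyhedra with the origin in their interiors.
\item $Q,R,P\succ0$, and every $x\in\mathcal X_f^i$ satisfies
$A_Kx\in\mathcal X_f^i$, $Kx\in\mathcal U^i$, and
\begin{equation}\label{eq:P}
\|x\|_Q^2+\|Kx\|_R^2+\|A_Kx\|_P^2\le\|x\|_P^2 .
\end{equation}
\item $Q_e,P_e\succeq0$, and every $x\in\mathbb R^n$ satisfies
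\begin{equation}\label{eq:Pe}
\|x\|_{Q_e}^2+\|A_Kx\|_{P_e}^2\le\|x\|_{P_e}^2 .
\end{equation}
\end{enumerate}
\end{assumption}

For $x\in\mathcal X_f^i$, the feedback $u_k=Kx_k$ generates a plan $z$ that
stays in $\mathcal X_f^i$. Summing \eqref{eq:P} along it gives
\begin{equation}\label{eq:Kplan}
z\in\bar{\mathcal Z}^i(x)\subseteq\mathcal Z^i(x),\qquad |z|^2\le\|x\|_P^2 .
\end{equation}

\begin{alg}\label{alg}
At each time $t\ge-1$, every subsystem $i$ computes a plan $z_t^i$ and applies
its first input. For $t\ge0$, the presumed plans are
$\hat z_t^i=Sz_{t-1}^i$.
\begin{enumerate}[1)]
\item (\emph{Initialization}, $t=-1$.) Minimize $|z|^2$ over
$\mathcal Z^i(x_t^i)$.
\item (\emph{Coupled cost}, $0\le t<T$.) Minimize
$|z|^2+\sum_{j\in\mathcal N^i}|z-\hat z_t^j|_e^2$ over
$\mathcal Z^i(x_t^i)\cap\mathcal C_t^i$.
\item (\emph{Decoupled cost}, $t\ge T$.) Minimize $|z|^2$ over
$\bar{\mathcal Z}^i(x_t^i)$.
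\end{enumerate}
The compatibility set $\mathcal C_t^i$ is any closed convex set of plans that
contains $\hat z_t^i$. The switching time $T\in\mathbb Z^+\cup\{\infty\}$ is
arbitrary, except that a finite $T$ must satisfy
$\bar{\mathcal Z}^i(x_T^i)\ne\emptyset$ for all $i$.
\end{alg}

The scheme of \cite[Algorithm~2]{liu16} is the special case with
\begin{equation}\label{eq:T}
T=\inf\{t\ge0:\Psi_t\in\mathcal X_f\},
\end{equation}
which is allowed by \eqref{eq:Kplan}, and with $\mathcal C_t^i$ given by
\begin{equation}\label{eq:ball}
x_N=\hat x^i_{N,t},\qquad
\|x_k-\hat x^i_{k,t}\|\le c_t^i\triangleq
\min_{j\in\mathcal N^i}\frac{\|x^i_{t-1}-x^j_{t-1}\|^2}{4(N-1)\rho_{\max}}
\quad(0\le k\le N).
\end{equation}
Here $\hat{\bm x}^i_t=(\hat x^i_{0,t},\dots,\hat x^i_{N,t})$ lists the states of
$\hat z_t^i$, and $\rho_{\max}$ bounds $\|x\|$ on every $\mathcal X^i$. To obtain
a quadratic program, \cite{liu16} tightens \eqref{eq:ball} to the box form
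\begin{equation}\label{eq:box}
x_N=\hat x^i_{N,t},\qquad
\|x_k-\hat x^i_{k,t}\|_\infty\le c_t^i/\sqrt n\quad(0\le k\le N).
\end{equation}
Both sets are closed and convex and contain $\hat z_t^i$. The local problem in
\cite{liu16} also lists the neighbors' constraints. These do not involve the
inputs of subsystem $i$, and the presumed plans satisfy them by
Lemma~\ref{lem:shift} below.

\subsection{Stability and Quadratic Program Structure}
One sampling period consists of a shift followed by a simultaneous
optimization. We show that neither operation increases the total cost.

\begin{lemma}[Shift]\label{lem:shift}
Let Assumption~\ref{as} hold, and let $z^i\in\mathcal Z^i(x_0^i)$ for all $i$.
Then $Sz^i\in\mathcal Z^i(x_1^i)$, and the same implication holds for
$\bar{\mathcal Z}^i$. Moreover, for $\sigma\in\{0,1\}$,
\[
V_\sigma(S\bm z)\le V_\sigma(\bm z)-\sum_i\|x_0^i\|_Q^2 .
\]
\end{lemma}
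\begin{IEEEproof}
The appended state and input lie in $\mathcal X_f^i$ and $\mathcal U^i$, which
gives both memberships. By \eqref{eq:P},
$|Sz^i|^2\le|z^i|^2-\|x_0^i\|_Q^2$. By \eqref{eq:Pe}, $|Sz|_e^2\le|z|_e^2$ for
every plan $z$. Apply the latter to $z=z^i-z^j$ and add.
\end{IEEEproof}

\begin{lemma}[Simultaneous optimization]\label{lem:par}
Let Assumption~\ref{as} hold and let $\sigma\in\{0,1\}$. Suppose that, for every
$i$, the plan $z^i$ minimizes
\[
J_i(z)=|z|^2+\sigma\sum_{j\in\mathcal N^i}|z-\hat z^j|_e^2
\]
over a convex set that contains $\hat z^i$. Then
$V_\sigma(\bm z)\le V_\sigma(\hat{\bm z})$.
\end{lemma}
\begin{IEEEproof}
The case $\sigma=0$ is immediate, so let $\sigma=1$. The quadratic polynomial
$\varphi(s)=J_i(z^i+s(\hat z^i-z^i))$ has $\varphi'(0)\ge0$ by optimality. Its
$s^2$ coefficient is at least $\sum_{j\in\mathcal N^i}|z^i-\hat z^i|_e^2$.
Comparing $\varphi(0)$ with $\varphi(1)$ gives
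\begin{equation}\label{eq:gain}
|z^i|^2+\sum_{j\in\mathcal N^i}\bigl(|z^i-\hat z^j|_e^2+|z^i-\hat z^i|_e^2\bigr)
\le|\hat z^i|^2+\sum_{j\in\mathcal N^i}|\hat z^i-\hat z^j|_e^2 .
\end{equation}
Sum over $i$. An edge $\{i,j\}$ contributes $2|\hat z^i-\hat z^j|_e^2$ on the
right. On the left it contributes the four squared sides of the quadrilateral
$z^i,\hat z^j,z^j,\hat z^i$. Euler's identity, which is checked by expanding
the squares, reads
\begin{multline*}
|z^i-\hat z^j|_e^2+|z^i-\hat z^i|_e^2+|z^j-\hat z^i|_e^2+|z^j-\hat z^j|_e^2\\
=|z^i-z^j|_e^2+|\hat z^i-\hat z^j|_e^2+|z^i+z^j-\hat z^i-\hat z^j|_e^2 .
\end{multline*}
Discard the last term and cancel one copy of $|\hat z^i-\hat z^j|_e^2$ per edge.
What remains is $V_1(\bm z)\le V_1(\hat{\bm z})$.
\end{IEEEproof}

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold, and apply Algorithm~\ref{alg} from any
$\Psi_{-1}\in\prod_i\mathcal X_0^i$.
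\begin{enumerate}[(i)]
\item Every local problem has a unique solution, and $\Psi_t\to0$. The origin is
a Lyapunov stable equilibrium. Under rule \eqref{eq:T}, the time $T$ is finite.
\item If $\mathcal C_t^i$ is given by \eqref{eq:box}, then every local problem
is a quadratic program in the input sequence $\bm u$, of the form
\begin{equation}\label{eq:qp}
\min_{\bm u}\
\begin{bmatrix}\bm u\\U\end{bmatrix}^T
\begin{bmatrix}H&F^T\\F&Y\end{bmatrix}
\begin{bmatrix}\bm u\\U\end{bmatrix}
\quad\text{s.t.}\quad G\bm u\le w+EU,\qquad H\succ0 .
\end{equation}
In step~2, the augmented initial state is
$U=(x_t^i,(\hat{\bm x}_t^j)_{j\in\mathcal N^i})$, and $w$ is affine in
$(\hat{\bm x}_t^i,c_t^i)$. In steps~1 and~3, $U=x_t^i$ and $w$ is constant. The
matrices depend only on the subsystem and on which of the three steps is used.
On the set of feasible parameters, the optimizer is a continuous piecewise
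affine function of $(U,w)$, and hence of $U$ for each $w$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) The problems at $t=-1$ and $t=T$ are feasible by hypothesis. At any other
time, $\hat z_t^i$ is feasible by Lemma~\ref{lem:shift} and induction. The
feasible sets are compact and convex and the costs are strictly convex, so the
minimizers exist and are unique.

Take $\sigma=1$ for $0\le t<T$ and $\sigma=0$ for $t>T$. The two lemmas give
\begin{equation}\label{eq:descent}
V_\sigma(\bm z_t)\le V_\sigma(\hat{\bm z}_t)
\le V_\sigma(\bm z_{t-1})-\|\Psi_{t-1}\|_Q^2 .
\end{equation}
If $T$ is finite, the second inequality also holds for $t=T$ with $\sigma=1$,
and $V_1(\hat{\bm z}_T)\ge\|\Psi_T\|_Q^2$. Telescoping yields
\begin{equation}\label{eq:sums}
\sum_{t=-1}^{T}\|\Psi_t\|_Q^2\le V_1(\bm z_{-1}),\qquad
\sum_{t=T}^{\infty}\|\Psi_t\|_Q^2\le V_0(\bm z_T),
\end{equation}
where the second sum is absent if $T=\infty$. Hence $\Psi_t\to0$. Since
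$\mathcal X_f$ is a neighborhood of the origin, rule \eqref{eq:T} cannot give
$T=\infty$.

For stability, note that $V_0$ is a positive definite quadratic form, so $V_1$
is at most a constant multiple of $V_0$. At the times $s=-1$ and $s=T$, each
subsystem minimizes $|z|^2$ alone. By \eqref{eq:Kplan}, there is therefore a
constant $\kappa\ge1$, independent of the trajectory, such that at these times
\[
\Psi_s\in\mathcal X_f\quad\Longrightarrow\quad
V_0(\bm z_s)\le V_1(\bm z_s)\le\kappa\|\Psi_s\|_Q^2 .
\]
Choose $r>0$ such that $\|\Psi\|_Q^2\le r$ implies $\Psi\in\mathcal X_f$, and
let $\|\Psi_{-1}\|_Q^2\le r/\kappa$. The first sum in \eqref{eq:sums} gives
$\|\Psi_t\|_Q^2\le\kappa\|\Psi_{-1}\|_Q^2\le r$ for $t\le T$. In particular,
$\Psi_T\in\mathcal X_f$ if $T$ is finite, and the second sum then gives
$\|\Psi_t\|_Q^2\le\kappa^2\|\Psi_{-1}\|_Q^2$ for $t\ge T$. This proves
stability.

(ii) A plan is a linear function of its initial state and its inputs. The cost
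is thus a quadratic form in $(\bm u,U)$ with
$H\succeq\operatorname{diag}(R,\dots,R)\succ0$. All constraints, including
\eqref{eq:box}, are linear in $(\bm u,x_t^i,\hat{\bm x}_t^i,c_t^i)$. Writing
each equality as two inequalities gives \eqref{eq:qp}.

Put $\theta=(U,w)$. For a convex quadratic program with linear constraints, the
KKT conditions are necessary and sufficient. So $\bm u$ is the optimizer if and
only if there are a vector $\lambda$ and a set $I$ of row indices with
\begin{gather*}
H\bm u+F^TU+G^T\lambda=0,\qquad G\bm u\le w+EU,\qquad\lambda\ge0,\\
(G\bm u-w-EU)_k=0\ \ (k\in I),\qquad\lambda_k=0\ \ (k\notin I).
\end{gather*}
For fixed $I$, these conditions define a polyhedron in
$(\theta,\bm u,\lambda)$. Its projection onto $(\theta,\bm u)$ is the graph of
the optimizer over a polyhedron $D_I$ of parameters. This graph is convex, so
the optimizer preserves convex combinations on $D_I$; that is, it is affine
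there. The finitely many closed sets $D_I$ cover the feasible parameters, which
also gives continuity.
\end{IEEEproof}

\begin{remark}
With the choices \eqref{eq:T}--\eqref{eq:box}, Theorem~\ref{thm} gives both
parts of \cite[Theorem~1]{liu16}. It also covers a switch upon entry into
$\prod_i\bar{\mathcal X}_0^i$, or a switch delayed by a consensus protocol,
whenever step~3 is feasible at the switching time. Part (i) remains valid with
no compatibility constraint and with no switch at all.
\end{remark}

\section{Numerical Example}
The theorem does not use this section, whose purpose is to justify the
permanent switch. Suppose instead that the test $\Psi_t\in\mathcal X_f$ is
repeated at every $t\ge0$, with step~3 used when it holds and step~2 otherwise.
We exhibit a closed-loop orbit of period two under all the hypotheses of
\cite{liu16}.

Take two adjacent subsystems and $N=2$. Write the state as
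$x=(\alpha-\gamma,\beta,3\gamma)$ in terms of coordinates
$\xi=(\alpha,\beta,\gamma)$, and write the input as $u=(\mu,\nu)$. The dynamics
are
\[
\alpha^+=\mu,\qquad\beta^+=3\alpha+\nu,\qquad\gamma^+=\beta .
\]
This system is controllable and $B$ has full column rank. Choose
\begin{gather*}
\|x\|_Q^2=\alpha^2+\beta^2+\gamma^2,\quad R=I,\quad
\|x\|_P^2=10\alpha^2+2\beta^2+\gamma^2,\quad Kx=(0,-3\alpha),\\
\mathcal X^i=\bar{\mathcal X}_0^i=\{x:\|\xi\|_\infty\le1\},\quad
\mathcal X_f^i=\{x\in\mathcal X^i:|\beta|\le\tfrac12\},\quad
\mathcal U^i=[-3,3]^2 .
\end{gather*}
In the $x$ coordinates, let $Q_e=11I$ and $P_e=12(I+A_K^TA_K)$. The map $A_K$
sends $\xi$ to $(0,0,\beta)$, so $A_K^2=0$. Thus \eqref{eq:P} holds with
equality, and \eqref{eq:Pe} is strict for $x\neq0$. The feedback $K$ steers
$\mathcal X^i$ admissibly into $\mathcal X_f^i$ in one step. Hence
$\mathcal X_0^i=\bar{\mathcal X}_0^i$, and this set is control invariant. We
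take $\rho_{\max}=\sqrt{14}$, the maximum of $\|x\|$ on $\mathcal X^i$.

Start from $\xi^1=-\xi^2=(1,0,1)$. By symmetry the two subsystems remain
opposite, so we follow only the first. States are given in the $\xi$
coordinates.

\emph{Decoupled step.} Steps~1 and~3 coincide in this example. A plan from
$(1,0,1)$ has $\xi_1=(\alpha_1,\beta_1,0)$ and
$\xi_2=(\alpha_2,\beta_2,\beta_1)$, and it costs
\[
2+(\beta_1-3)^2+2\beta_1^2+2\alpha_1^2+(\beta_2-3\alpha_1)^2
+11\alpha_2^2+2\beta_2^2 .
\]
The unconstrained minimizer has $\beta_1=1$ and
$\alpha_1=\alpha_2=\beta_2=0$. It gives the states $(1,0,1)$, $(0,1,0)$,
$(0,0,1)$ and the inputs $(0,-2)$, $(0,0)$, and so it is feasible. The next
state $(0,1,0)$ lies outside $\mathcal X_f^1$.

\emph{Coupled step.} The presumed states are now $(0,1,0)$, $(0,0,1)$,
$(0,0,0)$, and the neighbor's are their negatives. The terminal equality leaves
one free parameter $a$, with $\xi_1=(a,0,1)$ and inputs $(a,0)$, $(0,-3a)$. Up
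to a constant, the cost is $11a^2+11(a-2)^2$, which is least at $a=1$. This plan
satisfies the state and input constraints. Its only deviation from the presumed
states is $x_1-\hat x_1=(1,0,0)$, while
$c_t^1=36/(4\sqrt{14})>\sqrt3$. It therefore satisfies both \eqref{eq:ball} and
\eqref{eq:box}, and it is optimal in either case.

The state has returned to $(1,0,1)\in\mathcal X_f^1$. The decoupled step depends
only on the current state, so the two steps repeat forever. With the permanent
switch \eqref{eq:T}, the same initial condition gives $T=1$ and $\Psi_4=0$.

\section{Conclusions}
For the scheme of Liu and Ozguner with a permanent switch, stability and
convergence follow from two facts: the shift decreases the total cost, and
simultaneous optimization does not increase it. The second fact uses convex
decoupled constraints and quadratic coupling on an undirected graph, but no
bound on the revisions. With box compatibility constraints, the local problems
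are quadratic programs with piecewise affine optimizers. The example shows that
the permanence of the switch cannot be dropped in general.

\end{document}
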